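# PLANAR SAMPLING FLOWS: THE STATE-VELOCITY SPAN AND ISOPARAMETRIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion or flow sampler gains a second-order correction without an extra network call when its acceleration is a combination of its state and velocity. We determine for which data laws this holds exactly. For Gaussian noise, dimension at least three, and data with an exponential moment, it holds if and only if the law is a mixture of uniform laws on scaled leaves of one isoparametric foliation of the sphere. Such foliations are defined by polynomials of degree 1, 2, 3, 4, or 6, and infinitely many are not orbit foliations of any symmetry group. The property is all-or-nothing. If it holds on a set of states and times of positive measure, then every trajectory is planar, and one step with two state-dependent scalars is exact almost everywhere. For every other law, samplers confined to the span track almost every trajectory to first order at best, even with oracle coefficients. We also identify the two Gaussian families for which the coefficients can depend on time alone.

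## 1 INTRODUCTION

Deterministic diffusion and flow samplers integrate an ODE whose velocity is expensive to evaluate. After one evaluation, the sampler holds two vectors, the state $z$ and the velocity $v$. Euler and DDIM take their next state from the span of these vectors. Residual-guided sampling (Anonymous, 2027) also uses this span for the *reverse acceleration* $a$. It fits scalars $A,B$ and uses the *structural residual* $a-Az-Bv$ to bound the error and place the timesteps.

That construction is motivated by the forward interpolant, whose acceleration always lies in the span. Its authors point out that the reverse acceleration need not do so, and they treat the span as an inductive bias. We ask what the bias assumes about the data: *for which laws can the structural residual be made zero?*

Some examples come from symmetry. If the law is invariant under rotations about an axis, each trajectory stays in a plane containing the axis. One might expect that all examples arise from a group in this way, but they do not. We show that the answer is the class of laws built from *isoparametric hypersurfaces*, the hypersurfaces of a sphere with constant principal curvatures. Since those have been classified, this gives a complete list.

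The main work is necessity. We assume only a linear dependence among three vectors, with unknown coefficients that may vary with state and time. From it we recover a fixed foliation, show that its leaves are parallel, and show that the data are uniform on each leaf.

## 2 Related Work

Sampling trajectories are known empirically to be close to low-dimensional. Wang & Vastola (2023) report nearly planar paths and solve the Gaussian case, and Zhou et al. (2024) build a solver on approximate planarity. Chen et al. (2025) measure curvature and torsion, and Chen et al. (2026) explain much of the observed shape through the Gaussian flow. Our result identifies the laws for which planarity is exact.

The closest exact statements are sufficient conditions. Zheng et al. (2026, Corollary 3.3) confine each trajectory to $r+1$ dimensions when the data are a Gaussian mixture with a shared spherical covariance and means spanning $r$ dimensions. Höppe et al. (2026) use reflection symmetry to confine particular trajectories to lines. For the different property of straightness, Tsimpos et al. (2026) give Gaussian constructions and multimodal obstructions. Jiao et al. (2025) prove an order lower bound for DDIM on an explicit example. We know of no earlier characterization of the laws with planar trajectories.

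Isoparametric geometry also appears in overdetermined heat problems. Magnanini & Marini (2016) classify solutions whose level sets do not move, and Savo (2016) studies domains whose heat flux is constant along the boundary. Those problems begin with a stationary hypersurface, whereas here one has to be found. We use the structure theory of Münzner (1980; 1981), surveyed with the subsequent classification by Cecil & Ryan (2024). Two auxiliary steps are known, and we reprove them in the form needed: leaf averaging (Lytchak & Radeschi, 2018), and the passage from parallel level sets to constant principal curvatures (Wang, 1987; Miyaoka, 2013).

## 3 METHOD

### 3.1 Problem setting: interpolants and isoparametric laws

Throughout, $d\ge3$ and $\mu$ is a probability law on $\mathbb R^d$ with

$$\int e^{\varepsilon|x|}\,\mu(dx)<\infty\quad\text{for some }\varepsilon>0. \tag{1}$$

No density is required. Let $X_t=\alpha(t)X_0+\sigma(t)\xi$, where $X_0\sim\mu$ and $\xi\sim\mathcal N(0,I)$ are independent. The schedules are smooth, with $\alpha(0)=\sigma(T)=1$ and $\alpha(T)=\sigma(0)=0$. On $(0,T)$ they are positive and satisfy $\alpha\dot\sigma-\dot\alpha\sigma\ne0$. Set

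$$v^*(z,t):=\mathbb E[\dot X_t\mid X_t=z],\qquad a^*:=\partial_tv^*+(D_zv^*)v^*.$$

A *trajectory* is a solution of $\dot z=v^*(z,t)$ on $(0,T)$.

We use the following theorem of Münzner (1980; 1981); see Cecil & Ryan (2024, Section 3). Let $M$ be a connected hypersurface of the unit sphere $\mathbb S\subset\mathbb R^d$, not necessarily complete, whose principal curvatures are constant and take $g$ distinct values. Then $g\in\{1,2,3,4,6\}$. Moreover, $M$ and its nearby parallel hypersurfaces lie in level sets of a homogeneous polynomial $F$ of degree $g$ satisfying

$$|\nabla F|^2=g^2|x|^{2g-2},\qquad \Delta F=c\,|x|^{g-2} \tag{2}$$

for a constant $c$. The range of $F|_{\mathbb S}$ is $[-1,1]$, and its levels with $|F|<1$ are connected compact hypersurfaces. One calls $F$ a *Cartan–Münzner polynomial*.

The *leaf* through $x\in\mathbb R^d$ is $\{x':|x'|=|x|,\ F(x')=F(x)\}$. Call $x$ *regular* if $|F(x)|<|x|^g$. For regular $x$, let $\pi_x$ be the normalized volume on its leaf. Appendix A.2 shows that $x\mapsto\pi_x$ extends weakly continuously to all of $\mathbb R^d$.

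**Definition.** A law is *isoparametric* if it is a mixture of the laws $\pi_x$ belonging to a single Cartan–Münzner polynomial.

Rotation-invariant laws are isoparametric for every $F$.

### 3.2 A potential for the reverse acceleration

We work in the exponential-tilt coordinates of stochastic localization (Eldan, 2013):

$$s:=\frac{\alpha^2}{\sigma^2},\qquad h:=\frac{\alpha z}{\sigma^2},\qquad \psi(h,s):=\log\int e^{h\cdot x-s|x|^2/2}\,\mu(dx).$$

Gradients are taken in $h$, and $E:=h\cdot\nabla$. Define

$$Q:=E\psi-\psi+2s\,\partial_s\psi+\tfrac s2|\nabla\psi|^2,\qquad \mathcal L:=2\partial_s+\Delta+2\nabla\psi\cdot\nabla .$$

**Proposition 1** (Acceleration potential)**.** *The triple $(z,v^*,a^*)$ is obtained from $(h,\nabla\psi,\nabla Q)$ by an invertible lower-triangular $3\times3$ matrix that depends only on $t$. Moreover,*

$$\mathcal LQ=s\,|\nabla^2\psi|^2, \tag{3}$$

*where the norm is the Frobenius norm.*

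The derivation is in Appendix A.1. Our question is therefore independent of the schedules. It asks when the analytic trivector $\Omega:=h\wedge\nabla\psi\wedge\nabla Q$ vanishes.

### 3.3 Vanishing residual and classification

**Theorem 2** (Classification)**.** *The following are equivalent.*

1. *$a^*(z,t)\in\operatorname{span}\{z,v^*(z,t)\}$ on a subset of $\mathbb R^d\times(0,T)$ of positive Lebesgue measure.*
2. *For almost every $(z,t)$, the whole trajectory through $(z,t)$ lies in $\operatorname{span}\{z,v^*(z,t)\}$.*
3. *Every trajectory lies in a two-dimensional linear subspace.*
4. *The law $\mu$ is isoparametric.*

*If they fail, then $z$, $v^*$, and $a^*$ are linearly independent at almost every $(z,t)$.*

In particular, whenever two scalars can cancel the second-order defect on a set of positive measure, two scalars can take an exact step of any length almost everywhere.

Sufficiency is proved in Appendix A.2 and necessity in Appendix A.3. The latter expands the equation $\Omega=0$ at the noise endpoint $s=0$. The leading order forces all cumulant polynomials of $\mu$ to share their level sets on the sphere. Identity (3) then forces these level sets to be parallel.

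### 3.4 Time-only coefficients and trajectory geometry

The coefficient head of Anonymous (2027) does not see the state. For such a head, the list is much shorter.

**Proposition 3** (Time-only coefficients)**.** *There are scalars $A(t),B(t)$ with $a^*(z,t)=A(t)z+B(t)v^*(z,t)$ for all $z,t$ if and only if $\mu$ is $\mathcal N(b,\ell I)$ with $\ell\ge0$, or $\mathcal N(0,\Sigma)$ with $\Sigma\succeq0$ having at most two distinct eigenvalues. For any other law, the times at which such scalars exist have no accumulation point in $(0,T)$.*

Theorem 2 also gives a simple test on the data. In addition, it settles when the torsion studied by Chen et al. (2025) vanishes identically, where the planes need not pass through the origin.

**Corollary 4** (Covariance and torsion)**.**

(a) *If the covariance of $\mu$ has three distinct eigenvalues, then $a^*\notin\operatorname{span}\{z,v^*\}$ almost everywhere.*

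(b) *In the variance-exploding coordinates $x=z/\alpha$, every trajectory lies in an affine plane if and only if the law of $X_0-\mathbb EX_0$ is isoparametric.*

Both results are proved in Appendix A.4.

### 3.5 Samplers and guidance

Fix $0<t_-<t_+<T$ and consider grids $t_-=t_0<\dots<t_N=t_+$ with steps $\Delta_n=t_{n+1}-t_n$. A *span sampler* is any sequence satisfying

$$y_n\in\operatorname{span}\{y_{n+1},\,v^*(y_{n+1},t_{n+1})\},\qquad 0\le n<N.$$

Euler, DDIM, and the structured-acceleration sampler, run with $v^*$, are examples. The coefficients may be unbounded. Both they and the grid may depend on the exact trajectory.

**Corollary 5** (Order barrier)**.** *If $\mu$ is not isoparametric, then for almost every trajectory there are $c,\delta>0$ such that every span sampler with $\max_n\Delta_n\le\delta$ satisfies*

$$\max_n|y_n-z(t_n)|\ge c/N .$$

*Let $v_w=(1-w)v^{\rm u}+wv^{\rm c}$ be the guided field formed from the population velocities of two laws satisfying (1). If either law is not isoparametric, the same bound holds for $v_w$ for all but at most three values of $w$. If both are isoparametric for the same $F$, all guided trajectories are planar for every $w$.*

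Euler on a uniform grid attains the rate $1/N$, so the order is sharp. See Appendix A.5 for the proof.

### 3.6 Connections and scope

These results concern the population velocity and exact vanishing. They leave room for a fitted head to reduce the residual substantially, and for approximate planarity to have other causes in high dimension. Corollary 5 bounds the error along the path. It does not bound the endpoint error or the error in distribution. Assumption (1) permits the expansion at $s=0$, and we do not know whether it can be removed.

## 4 Examples

**Degrees one and two.** Degree one gives the laws invariant under rotations about an axis. These include the case $r=1$ of Zheng et al. (2026), and they are the only examples in $\mathbb R^3$. Degree two gives the laws invariant under $O(k)\times O(d-k)$, with $2\le k\le d-2$.

**Degree three.** Identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices, and take $F$ proportional to the determinant. Every law invariant under orthogonal conjugation is isoparametric. A trajectory keeps its eigenbasis and moves in the plane of traceless diagonal matrices.

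**Planarity without a symmetry group.** Let $P_0,\dots,P_k$ be symmetric matrices on $\mathbb R^{2l}$ with $P_iP_j+P_jP_i=2\delta_{ij}I$, where $1\le k\le l-2$. Then

$$F(x)=|x|^4-2\sum_i\langle P_ix,x\rangle^2$$

is a Cartan–Münzner polynomial. For infinitely many such systems, beginning in $\mathbb R^{16}$, the regular leaves are not orbits of any subgroup of $O(2l)$ (Ozeki & Takeuchi, 1975; 1976; Ferus et al., 1981). For data uniform on such a leaf, the trajectory through a regular point $z$ nevertheless stays in the span of $z$ and $\sum_i\langle P_iz,z\rangle P_iz$.

**Stationary level sets are not enough.** Give $\mathbb S\subset\mathbb R^3$ the density $1+x_1x_2x_3$ relative to the uniform law. Since $x_1x_2x_3$ is harmonic, every noised density is a function of $|z|$ and $z_1z_2z_3$. The covariance is isotropic as well. The law has no axis of rotational invariance, however, so its acceleration leaves the span almost everywhere.

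## 5 CONCLUSIONS

The state-velocity span captures the reverse acceleration exactly when the data are isoparametric. In that case it captures the whole trajectory. For all other laws satisfying (1), part of the structural residual survives every choice of two coefficients. Second-order tracking then requires a third direction, such as a previous velocity or a vector-valued head.

## A Appendix

We write $h=r\theta$ with $r=|h|$, so that $E=r\partial_r$. The symbols $\nabla_S$, $\nabla_S^2$, and $\Delta_S$ denote the gradient, Hessian, and Laplacian in $\theta\in\mathbb S$.

### A.1 Derivation of the acceleration potential

The map $(z,t)\mapsto(h,s)$ is a diffeomorphism onto $\mathbb R^d\times(0,\infty)$, where $\psi$ is real analytic. By (1), $\psi$ is also smooth on $\{|h|<\varepsilon\}\times[0,\infty)$.

The posterior mean of $X_0$ is $\nabla\psi$, so

$$v^*=\frac{\dot\sigma}{\sigma}z+\Big(\dot\alpha-\frac{\alpha\dot\sigma}{\sigma}\Big)\nabla\psi(h,s). \tag{4}$$

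The posterior reweights $\mu$ by a decreasing function of $|h-sx|$. Hence $|h-s\nabla\psi|^2\le\int|h-sx|^2\mu(dx)$. Thus $v^*$ grows at most linearly, locally uniformly in $t$, and the flow maps between interior times are diffeomorphisms.

Let a prime denote $2s\,d/ds$ along a trajectory. From (4),

$$h'=h+s\nabla\psi,\qquad (\nabla\psi)'=2s\nabla\partial_s\psi+\nabla^2\psi\,(h+s\nabla\psi)=\nabla Q.$$

Therefore $h''=h+3s\nabla\psi+s\nabla Q$. Passing from $(h,h',h'')$ to $(z,\dot z,\ddot z)$ is a scalar rescaling and a change of time, both of which are triangular and invertible. This proves the first assertion, using only the form (4).

Differentiation under the integral gives

$$2\partial_s\psi+\Delta\psi+|\nabla\psi|^2=0. \tag{5}$$

The operator $\mathcal L$ is the linearization of (5). Translation invariance gives $\mathcal L\partial_i\psi=0$, and invariance under $(h,s)\mapsto(ch,c^2s)$ gives $\mathcal L(E\psi+2s\partial_s\psi)=0$. Also,

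$$\mathcal L\psi=|\nabla\psi|^2,\qquad \mathcal L\big(\tfrac s2|\nabla\psi|^2\big)=|\nabla\psi|^2+s|\nabla^2\psi|^2.$$

Combining these identities proves (3). □

### A.2 Leaf averages and proof of sufficiency

**Leaf averages.** On $\mathbb S$, equations (2) become

$$|\nabla_SF|^2=g^2(1-F^2),\qquad \Delta_SF=c-g(g+d-2)F. \tag{6}$$

For regular $\theta$, put $\mathcal Pu(\theta):=\int u\,d\pi_\theta$. By (6) and the coarea formula, $\mathcal P$ is the orthogonal projection of $L^2(\mathbb S)$ onto the functions of $F$. Also by (6), the polynomials in $F$ of degree at most $n$ form a $\Delta_S$-invariant space. The range of $\mathcal P$ is therefore the closed span of a set of spherical harmonics, so $\mathcal P$ preserves every eigenspace of $\Delta_S$.

It follows that $\mathcal Pu$ extends continuously to $\mathbb S$ when $u$ is a polynomial. By uniform approximation, the same holds for continuous $u$. This gives the weakly continuous extension of $\pi_\theta$. Scaling extends it to $\mathbb R^d$, with $\pi_0=\delta_0$.

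By the Funk–Hecke formula, the operator with kernel $e^{\rho\,\theta\cdot\theta'}$ acts as a scalar on each eigenspace. It therefore commutes with $\mathcal P$. Equating the continuous kernels of the two products gives

$$\int e^{h\cdot x'}\,\pi_x(dx')=\int e^{h'\cdot x}\,\pi_h(dh')\qquad\text{for all }h,x. \tag{7}$$

**Statement 4 implies statement 3.** By (7), $\psi(\cdot,s)$ is constant on regular leaves. At a regular point, then,

$$\nabla\psi(h,s)\in\Pi(h):=\operatorname{span}\{h,\nabla F(h)\}.$$

By (6), $g^{-1}\arccos F$ has unit gradient on the regular part of $\mathbb S$, so its gradient lines are arcs of great circles. Thus $\Pi(h')=\Pi(h)$ for all $h'\in\Pi(h)$ near $h$. By analyticity, $\nabla\psi(\cdot,s)$ maps the entire plane $\Pi(h)$ into itself, for every $s>0$.

Regular points are dense and the Grassmannian of planes is compact. Hence every point lies in a plane that all the maps $\nabla\psi(\cdot,s)$ preserve. By (4), such a plane is invariant under the flow.

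**Statement 3 implies statements 2 and 1.** The bivector $h\wedge\nabla\psi$ is analytic. If it is not identically zero, then $z$ and $v^*$ span the plane of their trajectory almost everywhere. If it is identically zero, every line through the origin is invariant under the flow. Statement 2 holds in both cases, and differentiating the trajectory twice gives statement 1. □

### A.3 Proof of necessity

If $z,v^*,a^*$ are dependent on a set of positive measure, then $\Omega$ vanishes identically by analyticity. Equivalently,

$$\nabla_S\psi\wedge\nabla_SQ=0. \tag{8}$$

For small $r$, this persists at $s=0$. We show that (8) makes $\mu$ isoparametric, which completes the proof of Theorem 2, including its last sentence.

**Step 1: The cumulants share their level sets.** Expand the cumulant generating function near the origin:

$$K(r\theta):=\psi(r\theta,0)=\sum_{n\ge1}r^nf_n(\theta).$$

Each $f_n$ is the restriction of a homogeneous polynomial of degree $n$. If all $f_n$ are constant, then $\mu$ is rotation-invariant and we are done. Otherwise, let $m$ be the first index with $f_m$ nonconstant, and set $f:=f_m$. The set where $\nabla_Sf\ne0$ is dense.

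At $s=0$ we have $Q=EK-K$, so (8) gives $\nabla_SK\wedge\nabla_SEK=0$. The coefficient of $r^{m+n}$ is

$$\sum_{i+j=m+n}j\,\nabla_Sf_i\wedge\nabla_Sf_j=0 .$$

Let $n>m$, and suppose that $\nabla_Sf\wedge\nabla_Sf_i=0$ for all $i<n$. Terms with $i<m$ or $j<m$ vanish. Terms with $m<i,j<n$ vanish where $\nabla_Sf\ne0$, and hence everywhere. What remains is $(n-m)\nabla_Sf\wedge\nabla_Sf_n$. By induction,

$$\nabla_Sf\wedge\nabla_Sf_n=0\qquad\text{for all }n. \tag{9}$$

Put $q:=|\nabla_Sf|^2$. Steps 2 and 3 prove that

$$\nabla_Sf\wedge\nabla_Sq=0. \tag{10}$$

**Step 2: Failure of (10) forces an exceptional equation.** Suppose that (10) fails at some point. Then $m\ge2$, because $f=b\cdot\theta$ would give $q=|b|^2-f^2$. Choose a coordinate box on $\mathbb S$ whose first two coordinates are $f$ and $q$. By (9), on this box

$$K(r\theta)=\Phi(r,f),\qquad \Phi_f=r^m+O(r^{m+1}),$$

and $\Phi_f$ is a power series in $r$. Therefore

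$$\chi:=1-\frac{E\Phi_f}{\Phi_f}\longrightarrow1-m\ne0\qquad(r\to0).$$

Fix a small $r_0>0$ and a point $\theta_0$ of the box at which $\Phi_f>0$ and $\chi\ne0$. We work near $(r_0,\theta_0)$ and $s=0$, shrinking the neighborhood as needed.

Since $\Phi_f>0$, the function $\psi$ can replace $f$ as a coordinate for small $s\ge0$. Equation (8) then says that

$$Q=G(r,\psi,s)$$

for a function $G(r,u,s)$ that is smooth up to $s=0$. Let $H:=G+G_u$. Using $\mathcal L\psi=|\nabla\psi|^2$, the chain rule turns (3) into

$$s|\nabla^2\psi|^2=H_u|\nabla\psi|^2+\frac{2H_r}{r}E\psi+2G_s+G_{rr}+\frac{d-1}{r}G_r .$$

By (5) and the definition of $Q$, we have $E\psi=G+\psi+\frac s2(2\Delta\psi+|\nabla\psi|^2)$. Substitution gives

$$s\Big[|\nabla^2\psi|^2-\frac{H_r}{r}\big(2\Delta\psi+|\nabla\psi|^2\big)\Big]=H_u|\nabla\psi|^2+C(r,\psi,s) \tag{11}$$

for a smooth function $C$.

At $s=0$, the left side is zero and $|\nabla K|^2=\Phi_r^2+r^{-2}\Phi_f^2\,q$. The coordinate $q$ varies independently of $(r,f)$. Hence

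$$H_u(r,u,0)=C(r,u,0)=0 \tag{12}$$

on an open set of $(r,u)$. So $H(r,u,0)=c_1(r)$ and $G(r,u,0)=c_1(r)+c_2(r)e^{-u}$. In other words,

$$E\Phi=\Phi+c_1+c_2e^{-\Phi}.$$

Differentiating in $f$ shows that $\chi=c_2e^{-\Phi}$, so $c_2\ne0$. With $k(r):=Ec_2/c_2$, we obtain

$$E\Phi=\Phi+c_1+\chi,\qquad E\Phi_f=(1-\chi)\Phi_f,\qquad E\chi=\chi\,(k-c_1-\Phi-\chi). \tag{13}$$

**Step 3: The exceptional equation fails at the next order.** Write $U\simeq V$ when $U-V$ has the form $a_0(r,f)+a_1(r,f)\,q$ with smooth $a_0,a_1$. Divide (11) by $s$ and let $s\to0$. By (12), the right side tends to $H_{us}(r,\Phi,0)|\nabla K|^2+C_s(r,\Phi,0)$. Since $|\nabla K|^2\simeq0$,

$$|\nabla^2K|^2-2r^{-2}(Ec_1)\,\Delta K\simeq0. \tag{14}$$

Set $\lambda:=\Phi_{ff}/\Phi_f$. In an orthonormal polar frame, the radial, mixed, and tangential blocks of $r^2\nabla^2K$ are

$$r^2\Phi_{rr},\qquad (E\Phi_f-\Phi_f)\nabla_Sf,\qquad \Phi_f\big(\nabla_S^2f+\lambda\,\nabla_Sf\otimes\nabla_Sf\big)+(E\Phi)I .$$

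Multiplying (14) by $r^4/\Phi_f^2$ therefore gives

$$|\nabla_S^2f|^2+2\lambda\,\nabla_S^2f(\nabla_Sf,\nabla_Sf)+\lambda^2q^2+2\nu\,\Delta_Sf\simeq0,\qquad \nu:=\frac{E\Phi-Ec_1}{\Phi_f}. \tag{15}$$

By (13), $E\lambda=\partial_f(1-\chi)=\chi\Phi_f$. The derivation $\mathcal D:=(\chi\Phi_f)^{-1}E$ thus satisfies $\mathcal D\lambda=1$. It preserves $\simeq$ and annihilates functions of $\theta$ alone. Applying it two and three times to (15) yields

$$q^2+(\mathcal D^2\nu)\,\Delta_Sf\simeq0,\qquad (\mathcal D^3\nu)\,\Delta_Sf\simeq0. \tag{16}$$

Suppose that $\mathcal D^3\nu\ne0$ at some $(r,f)$. On that slice, the second relation makes $\Delta_Sf$ affine in $q$. The first then makes $q^2$ affine in $q$, which is impossible because $q$ ranges over an interval. Hence $\mathcal D^3\nu=0$ identically.

We now compute these derivatives. For any function $R$, (13) gives

$$\mathcal D(\Phi_f^{-n}R)=\Phi_f^{-n-1}\chi^{-1}\big[ER-n(1-\chi)R\big]. \tag{17}$$

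Define four functions of $r$ alone:

$$b_0:=2Ec_1-E^2c_1,\qquad b_1:=k-Ec_1,$$
$$b_2:=Eb_0-(k-c_1+2)b_0,\qquad b_3:=3b_0+Eb_1-2b_1 .$$

Using (13), and (17) with $n=1$ and then $n=2$, we find

$$\mathcal D\nu=\Phi_f^{-2}\big(b_0\chi^{-1}+b_1\big),\qquad \mathcal D^2\nu=\Phi_f^{-3}\big[(b_0\Phi+b_2)\chi^{-2}+b_3\chi^{-1}+2b_1\big].$$

One more application shows that $\chi\Phi_f^4\,\mathcal D^3\nu$ is a finite sum of monomials $\Phi^i\chi^j$ whose coefficients depend only on $r$. The coefficient of $\Phi^2\chi^{-2}$ is $2b_0$, and the coefficient of $\chi$ is $6b_1$.

For fixed $r$, the value $\Phi$ ranges over an interval and $\chi=c_2e^{-\Phi}$ with $c_2\ne0$. The functions $\Phi^ie^{-j\Phi}$ are linearly independent on any interval. So $\mathcal D^3\nu=0$ forces $b_0=b_1=0$ identically. Then $\mathcal D\nu=0$, and (16) gives $q^2\simeq0$. This contradiction proves (10).

**Step 4: The level sets are isoparametric.** By (10), $q$ is a function of $f$ near any point where $\nabla_Sf\neq0$. The function $\int q^{-1/2}\,df$ has unit gradient there, so its gradient lines are geodesics.

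Let $M$ be a small connected piece of a level of $f$ in this region, with unit normal $\mathbf n$. Put $\gamma_x(\tau):=x\cos\tau+\mathbf n(x)\sin\tau$ for $x\in M$. For small $\tau$,

$$f(\gamma_x(\tau))=j(\tau),\qquad \nabla_Sf(\gamma_x(\tau))=j'(\tau)\,\partial_\tau\gamma_x(\tau), \tag{18}$$

where $j$ does not depend on $x$ and $j'(0)\ne0$. Since $f$ is a polynomial, $j$ is a trigonometric polynomial and (18) extends to all $\tau$.

Let $e$ be a principal direction at a point of $M$, with $D_e\mathbf n=-(\cot\beta)e$ and $0<\beta<\pi$. At the fixed value $\tau=\beta$,

$$D_e\gamma=0,\qquad D_e\partial_\tau\gamma=-e/\sin\beta.$$

Differentiating the second identity of (18) along $e$ gives $j'(\beta)=0$. The function $j'$ has finitely many zeros in $(0,\pi)$, and the ordered principal curvatures are continuous. They are therefore constant on $M$.

Münzner's theorem now provides a polynomial $F$ that is constant on $M$ and its nearby parallels. By (18), $\nabla_SF\wedge\nabla_Sf=0$ on an open set, and hence on all of $\mathbb S$. Together with (9), this gives $\nabla_SF\wedge\nabla_Sf_n=0$ for every $n$. Regular leaves are connected, so $K$ is constant on each regular leaf near the origin.

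**Step 5: The data are uniform on the leaves.** Let $\bar\mu:=\int\pi_x\,\mu(dx)$, which also satisfies (1). For small regular $h$, (7) gives

$$\int e^{h\cdot x}\,\bar\mu(dx)=\int e^{K(h')}\,\pi_h(dh')=e^{K(h)}.$$

By continuity, the Laplace transforms of $\bar\mu$ and $\mu$ agree near the origin. Hence $\mu=\bar\mu$ is isoparametric. □

### A.4 Proofs for time-only coefficients and trajectory geometry

**Proposition 3.** Suppose that the scalars exist on a set of times with an accumulation point in $(0,T)$. By Proposition 1, the vector fields $h$, $\nabla\psi(\cdot,s)$, and $\nabla Q(\cdot,s)$ are linearly dependent over $\mathbb R$ at those times. Such dependence means that every $3\times3$ determinant formed by evaluating the fields at three point-coordinate pairs vanishes. These determinants are analytic in $s$. The dependence thus holds for all $s>0$, and at $s=0$ on $\{|h|<\varepsilon\}$:

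$$\beta_1h+\beta_2\nabla K+\beta_3\nabla(EK-K)=0,\qquad(\beta_2,\beta_3)\ne(0,0).$$

Comparing degrees gives $(\beta_2+(n-1)\beta_3)f_n=0$ for $n\ne2$, so $K$ is a polynomial. By analytic continuation, the characteristic function of $\mu$ is the exponential of a polynomial. Marcinkiewicz (1939) proved that such a polynomial has degree at most two. Applying this to the one-dimensional projections gives $\mu=\mathcal N(b,\Sigma)$.

For this law, use the coordinates $x=z/\alpha$ and $\rho=1/s$, which preserve the existence of time-only coefficients. The trajectories are

$$x(\rho)=b+(\Sigma+\rho I)^{1/2}\zeta,\qquad\zeta\in\mathbb R^d.$$

The equation $x_{\rho\rho}=Ax+Bx_\rho$ holds for all $\zeta$ exactly when $-p^2/4=A+Bp/2$ for each $p$ in the following set. The set contains $(\ell+\rho)^{-1}$ for every eigenvalue $\ell$ of $\Sigma$, and it contains $0$ if $b\ne0$. At any $\rho$, such $A,B$ exist if and only if the set has at most two elements. This gives the two stated families. □

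**Corollary 4(a).** If $\mu$ is isoparametric, Appendix A.2 places each $h$ in a plane $\Pi$ preserved by every $\nabla\psi(\cdot,s)$. Letting $s\to0$ and differentiating at the origin shows that the covariance $\Sigma=\nabla^2K(0)$ preserves $\Pi$. Thus $h,\Sigma h,\Sigma^2h$ are dependent for all $h$, and $\Sigma$ has at most two distinct eigenvalues. The claim follows from Theorem 2. □

**Corollary 4(b).** Translating $\mu$ translates the curves $x=z/\alpha$, so assume $\mathbb EX_0=0$. Sufficiency follows from Theorem 2.

For necessity, set $\kappa=\sqrt s$ and $\eta=\kappa x$. Then

$$\frac{d\eta}{d\kappa}=\nabla\psi(\kappa\eta,\kappa^2).$$

For bounded $\eta$, the right side is smooth near $\kappa=0$ and vanishes at $\kappa=0$. The initial values $|\eta(0)|<1$ therefore give an open set of trajectories with $x=\eta(0)/\kappa+O(\kappa)$. If $e\cdot x=c$ along one of them, letting $\kappa\to0$ gives first $e\cdot\eta(0)=0$ and then $c=0$. An affine plane containing such a trajectory must therefore contain the origin. So $\Omega$ vanishes on an open set, and Appendix A.3 applies. □

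### A.5 Proof of the order barrier

By Theorem 2, there is $t_*\in(t_-,t_+)$ at which $z,\dot z,\ddot z$ are independent for almost every trajectory. Fix such a trajectory. On a short closed interval $I\subset(t_-,t_+)$ around $t_*$, of length $3\delta$, the three vectors remain independent, and there is a smooth vector $\omega(t)$ with

$$\omega(t)\cdot z(t)=\omega(t)\cdot\dot z(t)=0,\qquad \omega(t)\cdot\ddot z(t')\ge2\qquad(t,t'\in I).$$

Write $z_n=z(t_n)$, $\omega_n=\omega(t_n)$, $e_n=y_n-z_n$, and $\epsilon=\max_n|e_n|$. We may assume that $\epsilon$ is below a small constant depending on the trajectory, since otherwise the bound is immediate. Then $y_n$ and $v^*(y_n,t_n)$ are uniformly independent for $t_n\in I$.

Consider a step contained in $I$. Its increment $y_n-y_{n+1}$ has norm $O(\Delta_n+\epsilon)$, so its coefficients on $y_{n+1}$ and $v^*(y_{n+1},t_{n+1})$ are of that order. Each of these two vectors has inner product $O(\epsilon)$ with $\omega_{n+1}$. This and Taylor's formula give

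$$\omega_{n+1}\cdot(y_n-y_{n+1})=O(\epsilon\Delta_n+\epsilon^2),\qquad \omega_{n+1}\cdot(z_n-z_{n+1})\ge\Delta_n^2 .$$

The steps contained in $I$ are consecutive and have total length at least $\delta$. Summation by parts over them gives $\sum\omega_{n+1}\cdot(e_n-e_{n+1})=O(\epsilon)$. By Cauchy–Schwarz,

$$\frac{\delta^2}{N}\le\sum\Delta_n^2\le C\,(\epsilon+N\epsilon^2).$$

Thus $N\epsilon+(N\epsilon)^2\ge\delta^2/C$, which proves $\epsilon\ge c/N$.

The guided field has the form (4) with $\psi_w=(1-w)\psi^{\rm u}+w\psi^{\rm c}$. Its trivector $\Omega_w$ is analytic in $(h,s)$ and is a polynomial of degree at most three in $w$. If $\Omega_w$ vanishes identically for four values of $w$, it does so for $w=0$ and $w=1$, and both laws are isoparametric. For every $w$ at which it does not vanish identically, the argument above applies unchanged.

Finally, if the two laws share $F$, the planes of Appendix A.2 are invariant under both fields, and hence under $v_w$. □
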